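# Network-Independent Exponential Tails for the Residual Error of Stochastic Event-Triggered Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies the residual error of the stochastic event-triggered algorithm of Tsang, Huang, Shi, and Johansson when its threshold does not vanish. The costs are smooth and strongly convex, and the graph is fixed, undirected, and connected. The known error bound grows inversely with the spectral gap. For the unmodified algorithm and every realization, we prove that the squared error, averaged over the nodes, exceeds $\theta\bar\epsilon_1$ for at most a long-run fraction $e^{1-\theta}$ of the time. The scale $\bar\epsilon_1$ depends on the trigger parameters, the curvature bounds, and the node degrees, but not on the size or spectrum of the graph. All long-run moments obey similar bounds, and the asymptotic peak error is at most logarithmic in the inverse gap. For a fixed relative threshold and a mild condition on the trigger parameters, adversarial realizations show that the tail exponent, the realization-wise mean, and the peak bound are optimal up to constant factors in the worst case over graphs.**

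***Index Terms*—Distributed optimization, event-triggered control, residual error, spectral gap.**

## I. Introduction

In distributed optimization, a network of compute nodes minimizes a sum of private costs by exchanging states between neighbors. Event-triggered algorithms save communication by letting a node stay silent while its last broadcast is within a threshold of its current state. Keeping the threshold bounded away from zero is a simple way to separate broadcasts in time, but it leaves a residual error. Whether such a design scales depends on how that error grows with the network.

Lu and Tang [2] introduced the continuous-time zero-gradient-sum algorithm, and Chen and Ren [3] gave an event-triggered version. Du et al. [4] and Carnevale et al. [5] obtained exact convergence with triggering thresholds that vanish asymptotically.

For persistent thresholds, the available guarantees typically deteriorate polynomially with the connectivity. Seyboth et al. [6] bounded the disagreement in average consensus by a multiple of the ratio of the extreme nonzero Laplacian eigenvalues. Kia et al. [7] proved convergence to a neighborhood of the optimizer. Er et al. [8] obtained a residual for event-based ADMM that is polynomial in a condition number. Zhai et al. [9] gave a nonconvex gossip bound whose threshold term contains the inverse square of the gap. Tsang et al. [1] proposed a stochastic event-triggered (SET) algorithm and bounded its squared error, pathwise and in expectation, by a multiple of the inverse gap. On a ring of $N$ nodes, their bound grows as $N^2$.

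The closest result with a milder dependence that we know is due to Frasca et al. [10]. For linear averaging with symmetric weights and bounded quantization errors, they bounded the root-mean-square disagreement by a logarithm of the inverse gap. They also showed on hypercubes that freely chosen bounded errors can make the disagreement grow with $N$. Their spectral argument does not cover nonquadratic costs or state-dependent thresholds. Moreover, event-triggering errors cannot be chosen freely, because every message is a sample of the true state.

We show that the distribution of the SET error over time has a bound in which the spectral gap does not appear at all. The algorithm and the assumptions are those of [1]. Our contributions are the following.

1) We prove an exponential tail bound, and bounds on all moments, for the long-run distribution of the error. They do not depend on the size or spectrum of the graph.
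2) We replace the inverse gap by its logarithm in both bounds of [1, Theorem 2]. The new bounds are strictly smaller on every graph.
3) We show that the running average of a node's own broadcasts meets a network-independent bound at every node.
4) Under a mild condition on the trigger parameters, we construct executions of the actual trigger that match the realization-wise tail, mean, and peak bounds, including their linear dependence on the condition number. The remaining factor depends only on the relative threshold.

The proofs use several known ideas. These are the Lyapunov function of [2], its dual interpretation (see [11]), and the evolution variational inequality for gradient flows [12]. The main step is to apply this inequality, in the metric of the Laplacian pseudoinverse, to each excursion of the Lyapunov function above a level. The passage from there to tails and moments is the Garsia–Neveu argument [13], a relative of the John–Nirenberg inequality [14]. The peak bound uses the suffix averaging of Shamir and Zhang [15]; see also [16]. Sequence averaging was used for quantized consensus in [17].

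Sections II–IV give the notation, the problem, and the algorithm. Section V states the upper bounds and Section VI the lower bounds. Section VII evaluates the bounds on rings, and Section VIII concludes. The longer proofs are in the appendices.

## II. Notations and Preliminaries

### A. Linear Algebra

The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $X^\dagger$ is the pseudoinverse of $X$. A vector $x\in\mathbb R^{Nn}$ has blocks $x_1,\dots,x_N\in\mathbb R^n$. We write $\mathcal Y=\{y:\sum_iy_i=0\}$.

### B. Algebraic Graph Theory

The graph is undirected and connected, with $N\ge2$ nodes, weights $a_{ij}\ge0$, degrees $d_i=\sum_ja_{ij}$, and Laplacian $L$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Put $\mathbf L=L\otimes I_n$, whose range is $\mathcal Y$, and $D=\operatorname{diag}(d_i)$.

The *spectral gap* $\nu$ is the second smallest eigenvalue of $D^{-1/2}LD^{-1/2}$. It satisfies $\lambda_2/\lambda_N\le\nu\le2$ and

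$$\nu\min_{w\in\mathbb R^n}\sum_id_i\|x_i-w\|^2\le x^T\mathbf Lx\le2\sum_id_i\|x_i\|^2.\tag{1}$$

For $y\in\mathcal Y$, let $|y|_*^2=y^T\mathbf L^\dagger y$. With $x=\mathbf L^\dagger y$, we have $|y|_*^2=x^T\mathbf Lx=\sum_iy_i^T(x_i-w)$ for every $w$. The Cauchy–Schwarz inequality and (1) therefore give

$$|y|_*^2\le\nu^{-1}\sum_i\|y_i\|^2/d_i.\tag{2}$$

### C. Miscellaneous

We write $s_+=\max(s,0)$, $\mathbb I\{\cdot\}$ for an indicator, and $f^*$ for the convex conjugate of $f$. The upper long-run average of a function $g$ is

$$\langle g\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tg(t)\,dt.$$

## III. Problem Formulation

Node $i$ knows a cost $f_i:\mathbb R^n\to\mathbb R$, and the network seeks the minimizer $x^\star$ of $f=\sum_if_i$.

*Assumption 1:* Every $f_i$ is twice differentiable and $m_i$-strongly convex, and $\nabla f_i$ is $\mathcal L_i$-Lipschitz.

Node $i$ has state $x_i(t)$, most recently broadcast state $\hat x_i(t)$, and broadcast error $e_i=\hat x_i-x_i$. The optimization error is

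$$\varepsilon(t)=\frac1N\sum_i\|x_i(t)-x^\star\|^2.$$

We ask how large $\varepsilon(t)$ can be in the long run, and how often.

## IV. SET Algorithm

This section recalls the algorithm of [1].

### A. Local Computation

For a gain $\alpha>0$, each node starts from $x_i(0)=\hat x_i(0)=\arg\min f_i$ and runs

$$\dot x_i=-\alpha\big(\nabla^2f_i(x_i)\big)^{-1}(\mathbf L\hat x)_i.\tag{3}$$

### B. Event-Triggered Communication

Fix $a\in(0,1)$, $\kappa>1$, and a relative threshold $\beta\in(0,1/4)$. Let $\xi_i(t)\in[a,1]$ be measurable, stationary, ergodic processes with a common marginal law. They need not be independent. Let $\delta(t)\in[\delta_\infty,\delta_{\max}]$ be deterministic with $\delta(t)\to\delta_\infty$. We take $\delta_\infty>0$, since otherwise there is no residual error.

After taking logarithms, the trigger of [1] makes node $i$ broadcast when $g_i(t)>\sigma_i(t)$, where

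$$g_i=d_i\|e_i\|^2-\beta\sum_ja_{ij}\|\hat x_i-\hat x_j\|^2,\qquad\sigma_i(t)=\delta(t)\ln\frac{\kappa}{\xi_i(t)}.\tag{4}$$

A broadcast resets $e_i$ to zero. Thus $g_i\le\sigma_i$ between events, and a broadcast after time zero requires $d_i\|e_i\|^2\ge\delta_\infty\ln\kappa$.

## V. Main Results

Assumption 1 and the conditions of Section IV hold throughout. Define

$$m=\min_im_i,\qquad M=\max_i\frac{\mathcal L_i}{d_i},\qquad C=\frac{M}{m(1-4\beta)},$$

$$\bar\epsilon_1=C\delta_\infty\ln\frac\kappa a,\qquad\bar\epsilon_2=C\delta_\infty\,\mathbb E\Big[\ln\frac\kappa{\xi_i}\Big].$$

The graph enters these constants only through the degrees that scale the trigger (4). With unit weights, $C\le\max_i\mathcal L_i/(m(1-4\beta))$ on every graph.

### A. Preliminary Analysis

Let $y_i=\nabla f_i(x_i)$. By (3), $\dot y=-\alpha\mathbf L\hat x$ and $y(0)=0$, so $y(t)\in\mathcal Y$. Set

$$V=\sum_i\big(f_i(x^\star)-f_i(x_i)-y_i^T(x^\star-x_i)\big),\qquad v=\frac{2V}{Nm},\qquad c=\frac CN\sum_i\sigma_i.$$

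Strong convexity gives $\varepsilon\le v$. We also use the time constants

$$\tau_0=\frac M{2\alpha},\qquad b=\frac{4\beta\tau_0}{1-4\beta}.$$

The next two lemmas hold up to any accumulation of events. Proposition 1 will show that there is none.

*Lemma 1:* Between events,

$$\dot v\le-\frac\nu{2\tau_0}v+\frac c{\tau_0+b}.\tag{5}$$

In particular, $v\le\bar v:=\max\{v(0),\,2C\delta_{\max}\ln(\kappa/a)/\nu\}$.

*Lemma 2:* For $0\le t\le T$,

$$\int_t^T\big(v(s)-v(t)\big)\,ds+b\big(v(T)-v(t)\big)\le\int_t^Tc(s)\,ds,\tag{6}$$

$$\int_t^Tv(s)\,ds+b\,v(T)\le\int_t^Tc(s)\,ds+\Big(b+\frac{2\tau_0}\nu\Big)v(t).\tag{7}$$

*Proof:* Both lemmas are proved in Appendix A. ∎

The analysis in [1] rests on an estimate of the type (5), which loses a factor $1/\nu$. Inequality (6) contains no spectral quantity. The next lemma applies it to every excursion of $v$.

*Lemma 3:* For $0\le t_0\le T$ and $\eta\ge0$,

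$$\int_{t_0}^T(v-\eta)_+\,dt\le\int_{t_0}^Tc\,\mathbb I\{v>\eta\}\,dt+B,\tag{8}$$

where $B=(b+2\tau_0/\nu)v(t_0)$. If $\eta\ge v(t_0)$, then (8) holds with $B=0$.

*Proof:* Since $v$ is continuous, $\{t\in(t_0,T):v(t)>\eta\}$ is a countable union of disjoint open intervals $(t_1,t_2)$, each with $v(t_2)\ge\eta$.

If $v(t_1)=\eta$, then (6) gives $\int_{t_1}^{t_2}(v-\eta)\le\int_{t_1}^{t_2}c$.

Otherwise $t_1=t_0$ and $v(t_0)>\eta$. For this single interval, (7) gives the same inequality with $B$ added. Summing over the intervals proves the lemma. ∎

### B. Guarantee of Minimum Interevent Interval

Zeno behavior was excluded in [1]. We include a short argument for completeness.

*Proposition 1:* Consecutive broadcasts of node $i$ are at least $\frac m{2\alpha d_i}\sqrt{\delta_\infty\ln\kappa/(d_iN\bar v)}$ apart.

*Proof:* By Lemma 1, all states, and hence all broadcast values, lie within $\sqrt{N\bar v}$ of $x^\star$. Therefore $\|\dot x_i\|\le2\alpha d_i\sqrt{N\bar v}/m$. Between two broadcasts, $x_i$ moves by at least $\sqrt{\delta_\infty\ln\kappa/d_i}$. ∎

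### C. Optimality

The following theorem is our main result.

*Theorem 1:* The SET algorithm (3), (4) has the following properties.

1) For every realization, $\langle\varepsilon\rangle\le\bar\epsilon_1$ and

$$\big\langle\mathbb I\{\varepsilon>\theta\bar\epsilon_1\}\big\rangle\le e^{1-\theta}\qquad\text{for all }\theta\ge0.\tag{9}$$

2) For every $p\ge1$, almost surely,

$$\langle\varepsilon^p\rangle^{1/p}\le p\,C\delta_\infty\Big(\mathbb E\Big[\ln^p\frac\kappa{\xi_i}\Big]\Big)^{1/p}.\tag{10}$$

In particular, $\langle\varepsilon\rangle\le\bar\epsilon_2$ almost surely.

3) On any finite window $[t_0,T]$ on which $c\le\bar c$, the fraction of time with $\varepsilon(t)>v(t_0)+\theta\bar c$ is at most $e^{1-\theta}$.

*Proof:* The proof is in Appendix B. ∎

Bound (9) allows rare peaks. The next theorem limits their height.

*Theorem 2:* Let

$$\Gamma(\nu)=\min\Big\{\frac2\nu,\ \frac54\Big(2+\ln\frac{10}\nu\Big)\Big\}.$$

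Then

$$\limsup_{t\to\infty}\varepsilon(t)\le\Gamma(\nu)\,\bar\epsilon_1\quad\text{for every realization},\tag{11}$$

$$\limsup_{t\to\infty}\mathbb E[\varepsilon(t)]\le\Gamma(\nu)\,\bar\epsilon_2.\tag{12}$$

*Proof:* The proof is in Appendix C. ∎

*Remark 1:* The bounds $\epsilon_1,\epsilon_2$ of [1, Theorem 2] satisfy

$$\frac{\epsilon_1}{\bar\epsilon_1}=\frac{\epsilon_2}{\bar\epsilon_2}\ge\frac{2(2\min_id_i+\lambda_N)}{\lambda_2}>\frac2\nu.$$

Hence (11) and (12) are strictly smaller on every graph. With unit weights, $\nu\ge N^{-3}$, because $1/\nu$ is at most the diameter times the sum of the degrees [18, Lemma 1.9]. Then $\Gamma(\nu)=O(\ln N)$.

*Remark 2:* The bounds in [1] are written for $\lim\varepsilon(t)$ and $\lim\mathbb E[\varepsilon(t)]$. When these limits exist, they equal the corresponding time averages. Theorem 1 and the reverse Fatou lemma then bound them by $\bar\epsilon_1$ and $\bar\epsilon_2$, with no spectral factor. Likewise, if $\varepsilon(t)$ converges in law to $\varepsilon_\infty$, then $\Pr(\varepsilon_\infty>\theta\bar\epsilon_1)\le e^{1-\theta}$.

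The peaks can be removed from the output without further communication, and the guarantee then holds at each node.

*Theorem 3:* Let $\tilde x_i(t)=t^{-1}\int_0^t\hat x_i(s)\,ds$. Then $\|\tilde x_i(t)-\tilde x_j(t)\|=O(1/t)$ for all $i,j$, and almost surely

$$\limsup_{t\to\infty}\max_i\|\tilde x_i(t)-x^\star\|^2\le\bar\epsilon_2.$$

The same bound holds for every realization with $\bar\epsilon_1$ in place of $\bar\epsilon_2$.

*Proof:* The proof is in Appendix D. ∎

The threshold $\delta_\infty$ can therefore be tuned to a target accuracy without knowing $N$ or any eigenvalue. The length of the transient still depends on the graph.

## VI. Design of Worst-Case Realizations

One might hope that the sampling structure of the errors rules out the logarithmic peaks, or forces a tail lighter than exponential. The next theorem shows that it does neither.

*Theorem 4:* Let $\delta(t)\equiv\delta_\infty$, let $K>1$, and suppose that

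$$\ln\kappa<(1-\beta)\ln(\kappa/a).\tag{13}$$

For every sufficiently large integer $k$, there exist

- a weighted graph with $2^{k+2}$ nodes of equal degree and $16^{-k}\le\nu\le2\cdot16^{-k}$,
- quadratic costs on $\mathbb R^2$ with $\mathcal L_i=1$ and $m_i=1/K$, and
- piecewise constant paths $\xi_i:[0,\infty)\to[a,1]$,

such that the execution of (3), (4) satisfies

$$\Big\langle\mathbb I\Big\{\varepsilon>\frac{(1-4\beta)k}{330}\,\bar\epsilon_1\Big\}\Big\rangle\ge17^{-k},\qquad\langle\varepsilon\rangle\ge\frac{1-4\beta}{25}\,\bar\epsilon_1.\tag{14}$$

*Proof:* The proof is in Appendix E. ∎

At $\theta=(1-4\beta)k/330$, the fraction in (9) is thus at least $\exp(-1000\,\theta/(1-4\beta))$. Also,

$$\limsup_{t\to\infty}\varepsilon(t)\ge\frac{1-4\beta}{1000}\,\bar\epsilon_1\ln\frac1\nu.$$

For fixed $\beta$, the exponent in (9), the bound $\langle\varepsilon\rangle\le\bar\epsilon_1$, and (11) are therefore optimal up to constants that do not depend on $K$.

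*Remark 3:* Condition (13) holds whenever $a\le\kappa^{-1/3}$. This includes the values $a=0.05$, $\kappa=1.05$ used in [1]. Theorem 4 concerns guarantees that hold for every path of the $\xi_i$. It does not assert that a given random process produces these paths with positive probability.

## VII. Numerical Comparison

Table I evaluates the bounds on unit-weight rings with even $N$ and $\beta=0.1$. Here $\nu=1-\cos(2\pi/N)$, and the pathwise bound of [1] equals $11.2\,\bar\epsilon_1/\nu$. The entries are rounded values of the formulas, not simulation results.

TABLE I. Error bounds on a ring, in units of $\bar\epsilon_1$

| $N$ | Bound of [1] | Peak bound (11) | Level exceeded at most 1% of the time | Time average |
|---|---|---|---|---|
| $10$ | $59$ | $7.4$ | $5.61$ | $1$ |
| $10^2$ | $5.7\times10^3$ | $13.2$ | $5.61$ | $1$ |
| $10^3$ | $5.7\times10^5$ | $18.9$ | $5.61$ | $1$ |
| $10^4$ | $5.7\times10^7$ | $24.7$ | $5.61$ | $1$ |

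## VIII. Conclusion

For smooth strongly convex costs on a fixed connected undirected graph, the long-run distribution of the SET error has an exponential tail bound that is independent of the size and spectrum of the graph. Poor connectivity can only add rare peaks of logarithmic height, and adversarial realizations produce them.

Two questions remain open. We do not know whether the logarithm in (12) is needed for natural random processes, or whether the factor $1/(1-4\beta)$ is necessary.

## Appendix A: Proof of Lemmas 1 and 2

Let $\Phi(y)=f(x^\star)+\sum_if_i^*(y_i)$ and $y_i^\star=\nabla f_i(x^\star)$. Then $y^\star\in\mathcal Y$ and $\Phi(y^\star)=0$. Along the execution, $V=\Phi(y)$ and $\nabla\Phi(y)=x$. Since $f_i^*$ is $1/\mathcal L_i$-strongly convex, all $y,z$ satisfy

$$\Phi(z)\ge\Phi(y)+\nabla\Phi(y)^T(z-y)+\sum_i\frac{\|z_i-y_i\|^2}{2\mathcal L_i}.\tag{15}$$

Write $q=x^T\mathbf Lx$, $\hat q=\hat x^T\mathbf L\hat x$, $E=\sum_id_i\|e_i\|^2$, and $S=\sum_i\sigma_i$. Summing $g_i\le\sigma_i$ gives

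$$E\le2\beta\hat q+S.\tag{16}$$

From $\dot V=-\alpha x^T\mathbf L\hat x$ and (1),

$$\frac2\alpha\dot V=-q-\hat q+e^T\mathbf Le\le-q-\hat q+2E.\tag{17}$$

*Lemma 1.* Since $4\beta<1$, (16) and (17) give $\dot V\le-\alpha q/2+\alpha S$. For any $w\in\mathbb R^n$, the relations $f(x^\star)\le f(w)$ and $\sum_iy_i=0$ imply

$$V\le\sum_i\big(f_i(w)-f_i(x_i)-y_i^T(w-x_i)\big)\le\frac M2\sum_id_i\|x_i-w\|^2.$$

By (1), $q\ge2\nu V/M$. Hence $\dot V\le-\alpha\nu V/M+\alpha S$. Multiplying by $2/(Nm)$ and using $\tau_0+b=\tau_0/(1-4\beta)$ gives (5). The bound $v\le\bar v$ follows by comparison.

*Lemma 2.* By (17), $\hat q\le2E-2\dot V/\alpha$. Substituting into (16) gives $(1-4\beta)E\le S-4\beta\dot V/\alpha$, so

$$\frac1{Nm}\sum_i\mathcal L_i\|e_i\|^2\le\frac{ME}{Nm}\le c-b\dot v.\tag{18}$$

Fix $z\in\mathcal Y$. Because $y-z\in\mathcal Y$,

$$\frac1{2\alpha}\frac d{dt}|y-z|_*^2=(z-y)^T\hat x.\tag{19}$$

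Write $\hat x=x+e$. Bound $(z-y)^Tx$ by (15), and use

$$(z_i-y_i)^Te_i\le\frac{\|z_i-y_i\|^2}{2\mathcal L_i}+\frac{\mathcal L_i}2\|e_i\|^2.$$

The right side of (19) is then at most $\Phi(z)-V+\frac12\sum_i\mathcal L_i\|e_i\|^2$. With (18), we obtain

$$\frac d{dt}\Big(\frac{|y-z|_*^2}{\alpha Nm}+bv\Big)\le\frac{2\Phi(z)}{Nm}-v+c.\tag{20}$$

Integrate (20) over $[t,T]$ with $z=y(t)$. The initial distance is zero and the final distance is nonnegative, so (6) follows.

For (7), take $z=y^\star$. Inequality (15), based at $y^\star$, gives $V\ge\sum_i\|y_i-y_i^\star\|^2/(2\mathcal L_i)$. By (2), $|y-y^\star|_*^2\le2MV/\nu$. The initial distance term in (20) is therefore at most $2\tau_0v(t)/\nu$, which proves (7).

## Appendix B: Proof of Theorem 1

*Tails.* Suppose that $c\le\bar c$ on $[t_0,T]$. Let $G(\eta)=\int_{t_0}^T(v-\eta)_+\,dt$, and let $F(\eta)$ be the measure of $\{t\in[t_0,T]:v(t)>\eta\}$. The function $G$ is Lipschitz, and $G'=-F$ almost everywhere.

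Take either $\eta_0=0$ with $B$ as in Lemma 3, or $\eta_0=v(t_0)$ with $B=0$. In both cases, (8) gives $G-B\le\bar cF$ on $[\eta_0,\infty)$. Hence $(G(\eta)-B)e^{\eta/\bar c}$ is nonincreasing there, and $G(\eta_0)-B\le\bar c(T-t_0)$. It follows that

$$G(\eta)\le B+\bar c(T-t_0)e^{-(\eta-\eta_0)/\bar c},\qquad\eta\ge\eta_0.$$

Since $\bar cF(\eta+\bar c)\le G(\eta)$, we get, for $\theta\ge1$,

$$\frac{F(\eta_0+\theta\bar c)}{T-t_0}\le e^{1-\theta}+\frac B{\bar c(T-t_0)}.\tag{21}$$

For $\theta<1$, (21) is trivial. As $\varepsilon\le v$, the choice $\eta_0=v(t_0)$ proves part 3.

Now let $\bar c>\bar\epsilon_1$, and choose $t_0$ such that $c\le\bar c$ on $[t_0,\infty)$. Taking $\eta_0=0$ and $T\to\infty$ in (21) gives $\langle\mathbb I\{\varepsilon>\eta\}\rangle\le e^{1-\eta/\bar c}$ for every $\eta\ge0$. Letting $\bar c\downarrow\bar\epsilon_1$ proves (9).

*Moments.* Inequality (7) gives $\langle v\rangle\le\langle c\rangle\le\bar\epsilon_1$, which completes part 1. For $p>1$, take $t_0=0$ in (8), multiply by $p(p-1)\eta^{p-2}$, and integrate over $\eta\in(0,\bar v)$. This yields

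$$\int_0^Tv^p\,dt\le p\int_0^Tc\,v^{p-1}\,dt+pB\bar v^{p-1}.$$

By Hölder's inequality, $\langle v^p\rangle\le p\langle c^p\rangle^{1/p}\langle v^p\rangle^{1-1/p}$. Since $v$ is bounded, $\langle v^p\rangle^{1/p}\le p\langle c^p\rangle^{1/p}$, and this also holds for $p=1$. Jensen's inequality gives

$$c(t)^p\le\big(C\delta(t)\big)^p\frac1N\sum_i\ln^p\frac\kappa{\xi_i(t)}.$$

Applying Birkhoff's ergodic theorem to each $\xi_i$ proves (10).

## Appendix C: Proof of Theorem 2

Fix $\bar c>\bar\epsilon_1$, and consider times late enough that $c\le\bar c$. Inequality (5) gives $\limsup v\le2\bar c/\nu$.

For the logarithmic bound, put $\tau_1=10\tau_0/\nu>\tau_0$ and $\rho=\tau_1/(\tau_1+b)$. For large $T$, define

$$\Psi(\tau)=\frac1{\tau+b}\Big(\int_{T-\tau}^Tv(s)\,ds+b\,v(T)\Big),\qquad\tau_0\le\tau\le\tau_1.$$

We make three estimates.

First, (5) implies $v(T)-v(s)\le\bar c\tau_0/(\tau_0+b)\le\rho\bar c$ for $s\in[T-\tau_0,T]$. Thus

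$$v(T)\le\Psi(\tau_0)+\rho\bar c.$$

Second, (6) gives $\Psi(\tau)-v(T-\tau)\le\bar c\tau/(\tau+b)\le\rho\bar c$. Thus

$$\Psi'(\tau)=\frac{v(T-\tau)-\Psi(\tau)}{\tau+b}\ge-\frac{\rho\bar c}\tau.$$

Third, (7) and $2\tau_0/\nu=\tau_1/5$ give

$$\Psi(\tau_1)\le\rho\bar c+\Big(1-\frac{4\rho}5\Big)v(T-\tau_1).$$

Together, these estimates yield

$$v(T)\le\rho\bar c\Big(2+\ln\frac{10}\nu\Big)+\Big(1-\frac{4\rho}5\Big)v(T-\tau_1).$$

Since $v$ is bounded, $\limsup v\le\frac54(2+\ln(10/\nu))\bar c$. Letting $\bar c\downarrow\bar\epsilon_1$ proves (11).

Inequalities (6), (7), and the integrated forms of (5) are linear in $(v,c)$ with deterministic coefficients. Both $v$ and $c$ have deterministic bounds. The same inequalities therefore hold for the continuous function $\mathbb E[v]$ and for $\mathbb E[c]$. As $\mathbb E[c(t)]\to\bar\epsilon_2$, the same argument proves (12).

## Appendix D: Proof of Theorem 3

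Integrating $\dot y=-\alpha\mathbf L\hat x$ gives $\mathbf L\tilde x(t)=-y(t)/(\alpha t)$. Since $y$ is bounded and the graph is connected, $\|\tilde x_i-\tilde x_j\|=O(1/t)$.

Write $y_i-y_i^\star=H_i(x_i-x^\star)$, where $H_i$ is the average of $\nabla^2f_i$ over the segment from $x^\star$ to $x_i$. Then $mI\preceq H_i\preceq\mathcal L_iI$, and

$$\begin{aligned}2(y_i-y_i^\star)^T(\hat x_i-x^\star)&=(x_i-x^\star)^TH_i(x_i-x^\star)+(\hat x_i-x^\star)^TH_i(\hat x_i-x^\star)-e_i^TH_ie_i\\&\ge m\|\hat x_i-x^\star\|^2-\mathcal L_i\|e_i\|^2.\end{aligned}$$

Sum over $i$, and use $\sum_i(y_i-y_i^\star)=0$, (18), and (19) with $z=y^\star$. This gives

$$\frac1N\sum_i\|\hat x_i-x^\star\|^2\le c-\frac d{dt}\Big(\frac{|y-y^\star|_*^2}{\alpha Nm}+bv\Big).$$

Averaging over $[0,t]$ and applying Jensen's inequality, we get $\limsup_tN^{-1}\sum_i\|\tilde x_i-x^\star\|^2\le\langle c\rangle$. The $\tilde x_i$ are bounded and agree asymptotically, so the mean over $i$ may be replaced by the maximum. Finally, $\langle c\rangle\le\bar\epsilon_1$ always, and $\langle c\rangle=\bar\epsilon_2$ almost surely.

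## Appendix E: Proof of Theorem 4

We build two-node oscillators whose mean broadcast error has a sign set by the order of their broadcasts. We place them on a hypercube, a topology also used in [10], and give its directions geometrically decreasing weights. The signs then excite one mode after another, from slow to fast.

Rescale time so that $\alpha=1$. Put $\sigma_-=\delta_\infty\ln\kappa$ and $\sigma_+=\delta_\infty\ln(\kappa/a)$. By (13), there is an $r>0$ with

$$\max\Big\{\frac{\sigma_-}{1-\beta},\,0.9\,\sigma_+\Big\}<2r^2<\sigma_+.\tag{22}$$

The symbols $O$ and $o$ refer to $k\to\infty$. They are uniform over time, nodes, and modes, and may depend on $K$ and $r$.

*Step 1: The instance.* Each *cell* $\omega=(\omega_0,\dots,\omega_k)\in\{-1,1\}^{k+1}$ contains two nodes, $(\omega,1)$ and $(\omega,2)$. Put $w_\ell=8^{-k}2^{-\ell}$ and $w=\sum_{\ell=0}^kw_\ell<2w_0$. Let $\omega^{(\ell)}$ be $\omega$ with coordinate $\ell$ flipped.

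Join the two nodes of a cell with weight $1/2-w/4$. Join each node of $\omega$ to both nodes of $\omega^{(\ell)}$ with weight $w_\ell/4$. Every degree is then $d=1/2+w/4$.

Let

$$u=\frac{(\sqrt K,1)^T}{\sqrt{K+1}},\qquad H=uu^T+\frac1K(I-uu^T),\qquad R_\omega=\operatorname{diag}(\omega_0,1).$$

Put $u_\omega=R_\omega u$ and $H_\omega=R_\omega HR_\omega$. Both nodes of cell $\omega$ have quadratic costs with Hessian $H_\omega$, with minimizers $ru_\omega$ and $-ru_\omega$, respectively. Then $x^\star=0$ and

$$(1-4\beta)\bar\epsilon_1=K\sigma_+/d\le2K\sigma_+.\tag{23}$$

Let $z_\omega=(x_{\omega,1}+x_{\omega,2})/2$ and $p_\omega=(x_{\omega,1}-x_{\omega,2})/2$. Define $\hat z_\omega,\hat p_\omega$ in the same way from the broadcast values, and put $\bar e=\hat z-z$. The Laplacian acts as the identity on half-differences, and on means as

$$(L_Bz)_\omega=\sum_\ell\frac{w_\ell}2\big(z_\omega-z_{\omega^{(\ell)}}\big).$$

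The character $\prod_{\ell\in J}\omega_\ell$ is an eigenfunction of $L_B$ with eigenvalue $\sum_{\ell\in J}w_\ell$. Hence $\nu=w_k/d=16^{-k}/d$, which lies in the stated range. The dynamics are

$$\dot p_\omega=-H_\omega^{-1}\hat p_\omega,\qquad\dot z_\omega=-H_\omega^{-1}\big(L_B(z+\bar e)\big)_\omega,\tag{24}$$

with $p_\omega(0)=ru_\omega$ and $z(0)=0$.

*Step 2: The schedule.* We prescribe the broadcast times now and realize them by the trigger in Step 5. A *pass* of a cell, with pause $\tau$, starts just after both of its nodes have broadcast. It has three phases.

1) After time $2$, one node, called the leader, broadcasts.
2) After a further time $\tau$, the other node broadcasts.
3) When $u_\omega^Tp_\omega$ next equals $r$, both nodes broadcast.

A *round* consists of two passes with the same leader and with pauses

$$\tau'=192,\qquad\tau''=\frac{(2K-1)^2}{K(K-1)^2}.$$

Each cell performs rounds one after another.

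To choose the leaders, let $h=H_{22}=2/(K+1)$, $T_\ell=h\ln2/w_\ell$, and $P=k/w_k$. Note that $T_{\ell+1}=2T_\ell$, and $2T_k<P$ for $k\ge2$. Define $P$-periodic signs, for $t\in[0,P)$, by

$$\varsigma_\omega(t)=\begin{cases}\omega_\ell,&P-t\in(T_\ell,2T_\ell]\text{ for some }1\le\ell\le k,\\1,&\text{otherwise.}\end{cases}$$

A round that starts at time $t$ is led by node 2 if $\varsigma_\omega(t)=1$, and by node 1 otherwise.

*Step 3: A cell without drift.* If the two nodes last broadcast at times $t_1$ and $t_2$, then, omitting the cell index,

$$\begin{aligned}\hat p&=\tfrac12\big(p(t_1)+p(t_2)\big)+\tfrac12\big(z(t_1)-z(t_2)\big),\\\bar e&=\tfrac12\big(p(t_1)-p(t_2)\big)+\tfrac12\big(z(t_1)+z(t_2)\big)-z.\end{aligned}\tag{25}$$

Suppose first that $z$ is constant and that phase 3 lasts time $2$. Consider the component of $p$ along an eigenvector of $H_\omega^{-1}$ with eigenvalue $\gamma$. By (24) and (25), its values at the ends of the three phases are its initial value multiplied by

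$$1-2\gamma,\qquad1-2\gamma-\tau\gamma(1-\gamma),\qquad(1-2\gamma)^2-\tau\gamma(1-\gamma)^2.\tag{26}$$

Along $u_\omega$ we have $\gamma=1$, and the factors are $-1,-1,1$. In the transverse direction $\gamma=K$, and the last factor vanishes for $\tau=\tau''$. Thus a round annihilates the transverse component.

We call the motion that starts from $p=ru_\omega$ with constant $z$ *nominal*. It has the following properties.

- In phases 1 and 3, $\bar e=0$, the two broadcast values are $2r$ apart, and both error norms grow from $0$ to $2r$.
- In phase 2, the broadcast values coincide. The leader has zero error, and the other node has error norm $2r$. Moreover, $\bar e=\varsigma ru_\omega$, where $\varsigma$ is the sign at the start of the round.

*Step 4: The effect of the drift.* Let $[0,T^*)$ be the maximal interval on which $\max_i\|x_i\|<k2^k$. Broadcast values obey the same bound, so (24) gives $\|\dot z_\omega\|=O(\iota)$ there, with $\iota=k4^{-k}$.

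Every pass starts with $u_\omega^Tp_\omega=r$ exactly. By (25), this component equals $-r+O(\iota)$ after phase 2, and it has constant slope $r+O(\iota)$ in phase 3. Phase 3 therefore lasts $2+O(\iota)$.

Suppose that the transverse component has modulus at most $1$ at the start of a round. It stays $O(1)$ during the round, and the formulas (26) hold up to additive errors $O(\iota)$. It is therefore $O(\iota)$ at the end of the round, with a constant that does not depend on the round. For large $k$, this is again at most $1$. The transverse component is initially zero, so by induction it is $O(\iota)$ at the start of every round.

Consequently, up to $T^*$, the quantities $p_\omega$, $\hat p_\omega$, and $\bar e_\omega$ are within $O(\iota)$ of their nominal values in each phase. In particular, $\|p_\omega\|\le2r$ and $\|\bar e_\omega\|\le2r$.

Let $U=\sum_\omega z_\omega^TH_\omega z_\omega$. By (24), $\sum_\omega H_\omega z_\omega=0$ for all time. Since $H_\omega\preceq I$,

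$$U=\min_{\zeta\in\mathbb R^2}\sum_\omega(z_\omega-\zeta)^TH_\omega(z_\omega-\zeta)\le\frac{z^TL_Bz}{w_k}.$$

Hence

$$\dot U\le-z^TL_Bz+\bar e^TL_B\bar e\le-w_kU+2w_0\cdot2^{k+1}\cdot4r^2.$$

As $U(0)=0$, we get $U\le16r^24^k$. Thus $\max_i\|x_i\|\le4r\sqrt K\,2^k+2r$, which is less than $k2^k$ for large $k$. It follows that $T^*=\infty$.

*Step 5: Realization by the trigger.* Edges between different cells contribute $O(w\,k^24^k)=o(1)$ to $g_i$. The degree and the weight inside a cell are both $1/2+o(1)$. Steps 3 and 4 therefore give $g_i\le2r^2+o(1)$ at all times. They also give $g_i\ge2(1-\beta)r^2-o(1)$ just before every scheduled broadcast of node $i$, in whichever order simultaneous broadcasts are processed.

By (22), for large $k$ we have $g_i<\sigma_+$ always, and $g_i>\sigma_-$ just before each scheduled broadcast. Let $\xi_i=1$ on a short interval that begins at each such broadcast, and let $\xi_i=a$ otherwise. Take the intervals short enough that $d\|e_i\|^2<\sigma_-$ on them after the reset. Then (4) fires exactly at the scheduled times.

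*Step 6: The modes.* Put $\bar r=r(\tau'+\tau'')/(8+\tau'+\tau'')\ge0.96\,r$. By (22), $\bar r^2\ge0.4\,\sigma_+$, so (23) gives

$$\bar r^2(K+1)\ge(1-4\beta)\bar\epsilon_1/5.\tag{27}$$

Over a round in which $\varsigma_\omega$ is constant, $\bar e_\omega-\varsigma_\omega\bar ru_\omega$ has integral $O(\iota)$. An interval $\mathcal I$ within one period contains $O(k)$ sign changes, and each round cut by a sign change or an endpoint contributes $O(1)$. Hence

$$\Big\|\int_{\mathcal I}(\bar e_\omega-\varsigma_\omega\bar ru_\omega)\,dt\Big\|=O(k+\iota|\mathcal I|).\tag{28}$$

Let $\operatorname{avg}$ denote the mean over cells, and define

$$Z_0=\operatorname{avg}(R_\omega z_\omega),\qquad Z_\ell=\operatorname{avg}(\omega_\ell R_\omega z_\omega),\quad1\le\ell\le k.$$

Define $E_\ell$ in the same way from $\bar e$. Bessel's inequality, applied to each coordinate, gives

$$\varepsilon\ge\operatorname{avg}\|z_\omega\|^2\ge\sum_{\ell=0}^k\|Z_\ell\|^2.\tag{29}$$

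By (24), $\dot Z_\ell=-G_\ell(Z_\ell+E_\ell)$, where

$$G_0=H^{-1}\operatorname{diag}(w_0,0),\qquad G_\ell=H^{-1}\operatorname{diag}(w_0+w_\ell,w_\ell),\quad\ell\ge1.$$

For an integer $j\ge0$ and $t\in[0,P]$, this gives

$$Z_\ell(jP+t)=e^{-G_\ell t}Z_\ell(jP)-\int_0^tG_\ell e^{-G_\ell s}E_\ell(jP+t-s)\,ds.\tag{30}$$

Each $G_\ell$ is similar through $H^{1/2}$ to a symmetric matrix. Its eigenvalues $\mu$ lie in $[0,2Kw_0]$, and they are at least $w_\ell$ if $\ell\ge1$.

We replace $\bar e_\omega$ by $\varsigma_\omega\bar ru_\omega$ in (30). By (28) and integration by parts, the resulting error is at most a constant times

$$\max_\mu\Big(\mu e^{-\mu t}(k+\iota t)+\int_0^t\mu^2e^{-\mu s}(k+\iota s)\,ds\Big)=O(kw_0+\iota)=o(1).$$

*Step 7: The peaks.* Let $\ell\ge1$ and $t=P$. After the replacement, $E_\ell(jP+P-s)$ equals $\bar ru$ for $s\in(T_\ell,2T_\ell]$ and is zero otherwise. The first term of (30) is $O(2^ke^{-w_kP})=o(1)$. Therefore

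$$Z_\ell\big((j+1)P\big)=-\bar r\big(e^{-G_\ell T_\ell}-e^{-2G_\ell T_\ell}\big)u+o(1).$$

Let $\Pi=\operatorname{diag}(0,1)H/h$. This is a rank-one projection, and $\Pi u=(0,\sqrt{K+1}/2)^T$. The matrix $G_\ell T_\ell$ does not depend on $k$, and

$$(G_\ell T_\ell)^{-1}=\frac1{h\ln2}\operatorname{diag}\Big(\frac1{2^\ell+1},1\Big)H\longrightarrow\frac\Pi{\ln2}\qquad(\ell\to\infty).$$

The limit has simple eigenvalues. Hence the two positive eigenvalues of $G_\ell T_\ell$ tend to $\ln2$ and $+\infty$, and their spectral projections tend to $\Pi$ and $I-\Pi$. It follows that $e^{-G_\ell T_\ell}-e^{-2G_\ell T_\ell}\to\Pi/4$.

Summing over $\ell$ and using (27) and (29), we obtain, for every $j\ge1$,

$$\operatorname{avg}\|z_\omega(jP)\|^2\ge(1-o(1))\frac{k\bar r^2(K+1)}{64}\ge(1-o(1))\frac{(1-4\beta)k}{320}\,\bar\epsilon_1.$$

Each $z_\omega$ moves by $O(\iota)$ in unit time. For large $k$, we thus have $\varepsilon>(1-4\beta)k\bar\epsilon_1/330$ throughout $[jP,jP+1]$. These intervals have density $1/P=16^{-k}/k$, which is at least $17^{-k}$ for large $k$. This proves the first part of (14).

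*Step 8: The mean.* The matrix $G_0$ has rank one, and $\Pi G_0=G_0\Pi=0$. Hence $G_0=\mu_0(I-\Pi)$, with $\mu_0=w_0(H^{-1})_{11}\ge w_0$. Also, $\Pi Z_0\equiv0$.

For $t<P-2T_k$, all signs equal $1$. Thus, for $k/w_0\le t<P-2T_k$, (30) gives

$$Z_0(jP+t)=-\bar r(I-\Pi)u+o(1).$$

These times fill a fraction $1-o(1)$ of each period. Since $u^T\Pi u=1/2$, we have $\|(I-\Pi)u\|^2=(K+1)/4$. By (27) and (29),

$$\langle\varepsilon\rangle\ge(1-o(1))\frac{1-4\beta}{20}\,\bar\epsilon_1,$$

which proves the second part of (14).
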